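\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defa}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE\bf Sharp Limits of Containment in Time-Varying Opinion Dynamics:\\ Amplification in Reciprocal Trust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stable time-varying Friedkin--Johnsen model, limiting opinions stay between the extreme innate opinions. We determine how far this containment can be strengthened for the trust-based model with symmetric trust, undirected contacts, best-response updates, and weighted degrees at most $\Delta$. A static network of this kind conserves the average opinion, but a switching network can amplify it. Let the innate opinions lie in $[0,1]$ with a small average $\sigma$, and put $L=\ln(1/\sigma)$. Over all networks of period at most $p$, where $2\le p\le\infty$, the largest average on the $\omega$-limit set has order (i) $\sigma$ if $\Delta<1$, (ii) $\sigma L/\ln L$ if $\Delta=1$, and (iii) $(\sigma\min\{p,\sqrt L\})^{1/q}$ if $\Delta>1$, where $q^q/(q-1)^{q-1}=\Delta$. The implied constants depend only on $\Delta$, and one dissenting agent suffices for the lower bounds. In the same model, containment extends to the $\ell_r$ norm with a constant independent of the network exactly when $\Delta<r^r/(r-1)^{r-1}$. Polarization can grow by an unbounded factor exactly when $\Delta\ge4$. We also find the exact dwell time that keeps the amplification of the average bounded, and the sharp exponent of the time-averaged amplification for unweighted graphs.
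\end{abstract}

\section{Introduction}
A platform that schedules contacts between people can affect their opinions without changing whom they trust or what they privately believe. The time-varying Friedkin--Johnsen (FJ) model~\cite{FJ,PTCF} is a natural setting in which to measure this effect.

Abedinzadeh and Akyol~\cite{AA} study a \emph{trust-based} version of the model. Trust is fixed, contacts change, and each susceptibility is a function of the current neighborhood. They show that an asymptotically stable system has its $\omega$-limit set between the smallest and largest innate opinions~\cite[Cor.~2]{AA}. For period $p$, under their connectivity certificate, this set has at most $p$ points~\cite[Thm.~5]{AA}.

This containment bound does not distinguish one dissenter from half of the population. In general nothing much better is possible, because arbitrarily many agents can follow one leader who does not listen to them. Reciprocity changes the picture. In a static undirected network of best-responding agents, the average expressed opinion at equilibrium equals the average innate opinion~\cite{GTT}, and containment holds in every $\ell_r$ norm. We ask how much of this survives when the contacts remain reciprocal but vary in time.

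The answer is governed by the largest weighted degree $\Delta$, or equivalently by the largest susceptibility $\lb=\Delta/(1+\Delta)$. For example, take $n$ agents with at most four unit-strength contacts each. Suppose that one agent has innate opinion $1$ and the rest have innate opinion $0$. Every static network has total equilibrium opinion $1$. Alternating between two forests produces a total of order $\sqrt n$. Longer periods, with general strengths, produce order $\sqrt n\,(\ln n)^{1/4}$, and no schedule with $\Delta=4$ produces more. All of these systems forget their initial state at least as fast as $(4/5)^t$.

\textbf{Related Work.} Containment for the time-varying FJ model appears in~\cite[Lem.~8]{PTCF} and~\cite{AA}. The best-response form of the model was studied by Bindel, Kleinberg, and Oren~\cite{BKO}, and conservation of the average is due to Gionis, Terzi, and Tsaparas~\cite[Eq.~(7.4)]{GTT}. The works~\cite{MMT,BBPC} study polarization at static equilibria, and~\cite{BLM} studies how the equilibrium responds to successive edge changes. We consider contacts that may change before equilibrium is reached.

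The mechanism behind our examples, that fluctuating degrees give an undirected network a preferred direction, is known. Avin, Kouck\'y, and Lotker~\cite{AKL} used it to obtain exponential cover times. Olshevsky and Tsitsiklis~\cite{OT} used it to obtain exponential consensus times, a result they attribute to Cao, Spielman, and Morse. Those results concern the speed of convergence. Here convergence is uniformly fast, and the question is the location of the limit set. To our knowledge, the upper bounds and the matching rates below are new.

\textbf{Contributions.} For reciprocal trust networks with weighted degrees at most $\Delta$ (Definition~\ref{def:model}), we obtain:
\begin{itemize}
\item The worst-case average opinion for small $\sigma$, up to constants depending only on $\Delta$, for every bound on the period and for arbitrary schedules. There is a transition at $\lb=1/2$ (Theorem~\ref{thm:mean}).
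\item The exact set of $\ell_r$ norms in which containment holds up to a constant. For polarization the transition is at $\lb=4/5$ (Theorem~\ref{thm:norm} and Corollary~\ref{cor:pol}).
\item The sharp exponent of the time average for unweighted graphs of maximum degree $\Delta\ge3$ (Theorem~\ref{thm:unit}).
\item The exact condition $\lb^T+\lb<1$ under which dwell time $T$ keeps the amplification of the average bounded (Theorem~\ref{thm:dwell}).
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:model} give the notation and the model. Section~\ref{sec:structure} develops one inequality for the upper bounds and one temporal structure for the lower bounds. Sections~\ref{sec:mean} and~\ref{sec:norm} apply them to the average opinion and to $\ell_r$ containment. Section~\ref{sec:robust} treats unweighted graphs and slow switching, and Section~\ref{sec:conclusion} concludes.

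\section{Preliminaries and Notation}\label{sec:prelim}
We write $\|\cdot\|_r$ for the $\ell_r$ norm and for the matrix norm it induces. Thus $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ is the largest absolute row sum. The average of $\by\in\mathbb R^n$ is $\mu(\by)=\frac1n\sum_i y_i$. Scalar functions act on vectors entrywise, and $z_+=\max\{z,0\}$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\asymp$ depend only on $\Delta$.

For $r\ge1$, put
\[
\Delta_r:=\frac{r^r}{(r-1)^{r-1}},\qquad \Delta_1=1,\quad \Delta_2=4.
\]
Differentiation gives
\begin{equation}\label{eq:max}
\max_{0\le\lambda\le1}(1-\lambda)\lambda^{r-1}=1/\Delta_r .
\end{equation}
The map $r\mapsto\Delta_r$ is continuous and increases strictly to infinity. For $\Delta>1$, we denote by $q>1$ the unique solution of $\Delta_q=\Delta$.

\section{Opinion Dynamics Model}\label{sec:model}
There are $n$ agents, with innate opinions $\bs\in[0,1]^n$ and expressed opinions $\bx[t]$.

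\begin{defa}[Reciprocal Trust Network]\label{def:model}
A \emph{$\Delta$-network} consists of fixed trust strengths $c_{ij}=c_{ji}\ge0$ and a \emph{schedule} of symmetric adjacency matrices $A[t]\in\{0,1\}^{n\times n}$ such that
\[
d_i[t]:=\sum_j c_{ij}[t]\le\Delta,\qquad\text{where } c_{ij}[t]:=a_{ij}[t]\,c_{ij}.
\]
The matrix $C[t]=(c_{ij}[t])$ is the \emph{layer} at time $t$. Opinions evolve by
\begin{equation}\label{eq:dyn}
x_i[t+1]=\frac{s_i+\sum_j c_{ij}[t]\,x_j[t]}{1+d_i[t]} .
\end{equation}
\end{defa}

This update minimizes the cost $(z-s_i)^2+\sum_jc_{ij}[t](z-x_j[t])^2$ of~\cite{BKO} over $z$. Let $D[t]=\operatorname{diag}(d_i[t])$ and $P[t]=(I+D[t])^{-1}C[t]$. Let $\Lambda[t]$ be the diagonal matrix of susceptibilities $\lambda_i[t]=d_i[t]/(1+d_i[t])$, which are at most $\lb=\Delta/(1+\Delta)$. Then
\[
\bx[t+1]=P[t]\bx[t]+(I-\Lambda[t])\bs .
\]

\begin{rem}
This is the trust-based model of~\cite[Def.~1]{AA}. The trust matrix is obtained by normalizing the rows of $(c_{ij})$, and the susceptibility rule is $f_i(\mathcal N)=\sum_{j\in\mathcal N}c_{ij}/(1+\sum_{j\in\mathcal N}c_{ij})$. Every agent is $\frac1{1+\Delta}$-stubborn at every time, so each single layer is already a defected temporal graph in the sense of~\cite{AA}.
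\end{rem}

The transition matrix $\Phi(t,\tau)=P[t-1]\cdots P[\tau]$ satisfies $\|\Phi(t,\tau)\|_\infty\le\lb^{\,t-\tau}$. Hence the set $\omega$ of limit points of $\bx[t]$ as $t\to\infty$ does not depend on $\bx[0]$, and neither do limiting time averages. We therefore take $\bx[0]=\mathbf 0$. Then $\bx[t]\in[0,1]^n$ and
\begin{equation}\label{eq:sol}
\bx[t]=\sum_{\tau=0}^{t-1}\Phi(t,\tau+1)(I-\Lambda[\tau])\bs .
\end{equation}
If the schedule has period $p$, the map over one period is a contraction. The trajectory then converges to a $p$-periodic orbit, whose points form $\omega$.

For a constant schedule, the limit is $\by=(I+D-C)^{-1}\bs$. This inverse is nonnegative and symmetric, and it fixes $\one$, so it is doubly stochastic. This gives the known static guarantees
\begin{equation}\label{eq:static}
\mu(\by)=\mu(\bs),\qquad \|\by-z\one\|_r\le\|\bs-z\one\|_r\quad(z\in\mathbb R,\ 1\le r\le\infty).
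\end{equation}
The containment result of~\cite{PTCF,AA} says that the case $r=\infty$ survives switching.

\begin{defa}[Worst-Case Averages]
Fix $\Delta>0$ and $\sigma\in(0,1)$. Consider all $\Delta$-networks, of any size, and all innate opinions with $\mu(\bs)\le\sigma$. Define
\[
M_p(\sigma):=\sup\ \max_{\by\in\omega}\mu(\by),\qquad
\bar M(\sigma):=\sup\ \limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mu(\bx[\tau]).
\]
The first supremum is over periodic schedules of period at most $p$, or over all schedules if $p=\infty$. The second is over all schedules.
\end{defa}

By~\eqref{eq:static}, $M_1(\sigma)=\sigma$. Period two is very different.

\begin{ex}\label{ex:tree}
Take the complete $4$-ary tree of depth $m\ge2$ with unit strengths. The root has innate opinion $1$ and all other agents have innate opinion $0$. Activate the edges between depths $\ell-1$ and $\ell$ when $t\equiv\ell\pmod2$. All degrees are at most $4$.

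The root is isolated at even times, so it holds opinion $1$ at odd times. When an agent meets its parent it has no other contact, so it receives half of the parent's opinion. Hence, at every second step after a transient, all $4^m$ leaves hold opinion $2^{-m}$. The total opinion is then at least $2^m\ge\sqrt{3n/4}$, although $\sum_is_i=1$.
\end{ex}

\section{Temporal Network Structure}\label{sec:structure}
We first bound what one reciprocal layer can do. Call $\phi:[0,\infty)\to[0,\infty)$ a \emph{potential} if it is convex and $\phi(0)=0$. Let $\mathcal S\subseteq(0,\lb]$ be a nonempty set containing every positive susceptibility that occurs. Unless stated otherwise, $\mathcal S=(0,\lb]$. Define
\[
(\cT\phi)(z):=\sup_{\lambda\in\mathcal S}\frac{\Delta(1-\lambda)}{\lambda}\,\phi(\lambda z).
\]
This supremum is finite because $\phi(\lambda z)\le\lambda\phi(z)$. As a supremum of potentials, $\cT\phi$ is again a potential.

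\begin{lem}\label{lem:layer}
For every potential $\phi$, every layer of a $\Delta$-network, and every $\bx\ge\mathbf0$,
\begin{equation}\label{eq:layer}
\mu\bigl(\phi(P\bx)\bigr)\le\mu\bigl((\cT\phi)(\bx)\bigr).
\end{equation}
If $\phi$ is $K$-Lipschitz on $[0,1]$, then
\begin{equation}\label{eq:step}
\mu\bigl(\phi(\bx[t+1])\bigr)\le\mu\bigl((\cT\phi)(\bx[t])\bigr)+K\mu(\bs).
\end{equation}
\end{lem}

\begin{proof}
Write $c_{ij}$ for the entries of the given layer. An agent with $d_i=0$ contributes $\phi(0)=0$. Otherwise $(P\bx)_i=\sum_j(c_{ij}/d_i)\lambda_ix_j$ and $1/d_i=(1-\lambda_i)/\lambda_i$. Jensen's inequality gives
\[
\phi\bigl((P\bx)_i\bigr)\le\sum_j\frac{c_{ij}}{d_i}\phi(\lambda_ix_j)\le\sum_j\frac{c_{ij}}{\Delta}(\cT\phi)(x_j).
\]
By symmetry, $\sum_ic_{ij}=d_j\le\Delta$, so summing over $i$ proves~\eqref{eq:layer}. The numbers $x_i[t+1]$ and $(P[t]\bx[t])_i$ lie in $[0,1]$ and differ by at most $s_i$. This gives~\eqref{eq:step}.
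\end{proof}

Inequality~\eqref{eq:layer} describes a tradeoff: a group can pass its opinion to a group $\Delta(1-\lambda)/\lambda$ times as large, at the cost of multiplying the opinion by $\lambda$. The following structure realizes this tradeoff repeatedly.

\begin{defa}[Ladder]
A \emph{ladder} of length $m$ and ratio $g>1$ consists of disjoint \emph{levels} $S_0,\dots,S_m$ of sizes $N_\ell=\lfloor g^\ell\rfloor$. The single agent of $S_0$, the \emph{source}, has innate opinion $1$, and all others have innate opinion $0$. \emph{Link} $\ell$ is the complete bipartite graph between $S_{\ell-1}$ and $S_\ell$, with strength $\Delta/N_\ell$ on each edge. Several ladders may share the source, but no other agent.

A schedule activates whole links. It is \emph{separated} if at each time each agent lies on at most one active link. The \emph{alternating schedule} of one ladder activates link $\ell$ when $t\equiv\ell\pmod2$.
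\end{defa}

Each pair of agents belongs to at most one link, so the trust strengths are fixed. An active link $\ell$ gives degree $\Delta$ to the agents of $S_{\ell-1}$ and degree $\Delta N_{\ell-1}/N_\ell\le\Delta$ to those of $S_\ell$. Separated schedules, including the alternating one, therefore define $\Delta$-networks. We will also use
\begin{equation}\label{eq:size}
N_\ell\ge g^\ell/2,\qquad \sum_{\ell=1}^mN_\ell\le\frac{g}{g-1}\,g^m .
\end{equation}

\begin{lem}\label{lem:ladder}
Suppose that a separated schedule activates links $1,\dots,\ell$ of a ladder at times $t,\dots,t+\ell-1$, respectively, where $t\ge1$. Then every $i\in S_\ell$ satisfies
\[
x_i[t+\ell]\ge\kappa(g)\Bigl(\frac{\Delta}{\Delta+g}\Bigr)^{\ell},\qquad
\kappa(g):=\frac{e^{-2g/(g-1)}}{1+\Delta}.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:dyn}, the source has opinion at least $1/(1+\Delta)$ at every time $t\ge1$. When link $j$ is active, each agent of $S_j$ adopts the average opinion of $S_{j-1}$ multiplied by $\Delta/(\Delta+N_j/N_{j-1})$. For $z\ge1$ we have $z/\lfloor z\rfloor\le1+2/z$. Hence $N_j/N_{j-1}\le g(1+2g^{1-j})$, and the multiplier is at least
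\[
\frac{\Delta}{\Delta+g}\,(1+2g^{1-j})^{-1}.
\]
Multiply these bounds and use $\prod_{j\ge1}(1+2g^{1-j})\le e^{2g/(g-1)}$.
\end{proof}

The function $\kappa$ is increasing. Under the alternating schedule, for all large $t$, each level meets the bound of Lemma~\ref{lem:ladder} at time $t$ or at time $t+1$.

\section{The Average Opinion on $\omega$-Limit Sets}\label{sec:mean}
Throughout this section, $L=\ln(1/\sigma)$. The first lemma bounds the average opinion at every instant, under any schedule.

\begin{lem}\label{lem:peak}
Let $\mu(\bs)\le\sigma$, with $\sigma$ sufficiently small in terms of $\Delta$. For every $\Delta$-network and every $t$,
\[
\mu(\bx[t])\le
\begin{cases}
\sigma/(1-\Delta), & \Delta<1,\\
O(\sigma L/\ln L), & \Delta=1,\\
O\bigl((\sigma\sqrt L)^{1/q}\bigr), & \Delta>1.
\end{cases}
\]
\end{lem}

\begin{proof}
Fix $\theta\in(0,1)$. Put $\phi_0(z)=(z-\theta)_+$ and $\phi_{\tau+1}=\cT\phi_\tau$. For $\tau\ge1$, unwinding the definition gives
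\[
\phi_\tau(z)=\sup_{\lambda_1,\dots,\lambda_\tau\in\mathcal S}\ \Delta^\tau\prod_{j=1}^\tau(1-\lambda_j)\cdot\Bigl(z-\frac{\theta}{\lambda_1\cdots\lambda_\tau}\Bigr)_+ .
\]
Tuples with $\prod_j\lambda_j\le\theta$ give functions that vanish on $[0,1]$. For the other tuples, two applications of the arithmetic--geometric mean inequality give
\[
\Bigl(\prod_j(1-\lambda_j)\Bigr)^{1/\tau}\le1-\frac1\tau\sum_j\lambda_j\le1-\theta^{1/\tau}.
\]
Thus $\phi_\tau$ is $b_\tau$-Lipschitz on $[0,1]$, where $b_0=1$ and $b_\tau=\Delta^\tau(1-\theta^{1/\tau})^\tau$. By~\eqref{eq:step}, for $0\le\tau<t$,
\[
\mu\bigl(\phi_\tau(\bx[t-\tau])\bigr)\le\mu\bigl(\phi_{\tau+1}(\bx[t-\tau-1])\bigr)+b_\tau\sigma .
\]
Chain these inequalities and use $\bx[0]=\mathbf0$ and $z\le\theta+\phi_0(z)$. This yields
\begin{equation}\label{eq:B}
\mu(\bx[t])\le\theta+\sigma\sum_{\tau\ge0}b_\tau .
\end{equation}

\medskip\noindent\emph{Case 1: $\Delta<1$.} Use $b_\tau\le\Delta^\tau$ and let $\theta\to0$.

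\medskip\noindent\emph{Case 2: $\Delta=1$.} Take $\theta=\sigma$. Every $b_\tau$ is at most $1$. If $\tau>2L/\ln L$, then $\theta^{1/\tau}\ge L^{-1/2}$, so $b_\tau\le e^{-\tau/\sqrt L}$. Therefore $\sum_\tau b_\tau\le1+2L/\ln L+\sqrt L$, and~\eqref{eq:B} gives the claim.

\medskip\noindent\emph{Case 3: $\Delta>1$.} Write $H=\ln(1/\theta)$ and suppose $H\ge1$. For $\tau\ge1$,
\[
b_\tau=\theta^{1-q}e^{-\tau J(H/\tau)},\qquad J(v):=(q-1)v-\ln(1-e^{-v})-\ln\Delta .
\]
On $(0,\infty)$ we have $J''(v)=e^v/(e^v-1)^2>0$. Since $\Delta=\Delta_q$, both $J$ and $J'$ vanish at $v_*=\ln\frac q{q-1}$. The function
\[
J(v)\,(v+v_*)/(v-v_*)^2
\]
therefore extends to a positive continuous function on $(0,\infty)$. It tends to $\infty$ as $v\to0$ and to $q-1$ as $v\to\infty$. Hence it is bounded below by some $a=a(\Delta)>0$, and
\[
\tau J(H/\tau)\ge a\,\frac{(H-v_*\tau)^2}{H+v_*\tau}.
\]
For $v_*\tau\le3H$, the right side is at least $a(H-v_*\tau)^2/(4H)$. These indices contribute a Gaussian sum of size $O(\sqrt H)$ to $\sum_\tau e^{-\tau J(H/\tau)}$. For $v_*\tau>3H$, the right side is at least $av_*\tau/3$, and the contribution is $O(1)$. Thus $\sum_\tau b_\tau=O(\theta^{1-q}\sqrt H)$.

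Choose $\theta=(\sigma\sqrt L)^{1/q}$. For small $\sigma$ we have $1\le H\le L$, so~\eqref{eq:B} gives $\mu(\bx[t])=O(\theta)$.
\end{proof}

The factor $\sqrt L$ cannot be sustained over time. A second potential shows this.

\begin{lem}\label{lem:avg}
Let $r>1$ satisfy $\Delta(1-\lambda)\lambda^{r-1}\le1$ for all $\lambda\in\mathcal S$. Put $\beta=1-\lb^{\,r-1}$. If $\mu(\bs)\le\sigma$, then
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mu(\bx[\tau])\le(1+r/\beta)\,\sigma^{1/r}.
\]
If the schedule has period $p$, then $\mu(\by)\le(1+r/\beta)(p\sigma)^{1/r}$ for every $\by\in\omega$. By~\eqref{eq:max}, $r=q$ is admissible whenever $\Delta>1$.
\end{lem}

\begin{proof}
For $\theta>0$, the function $\psi_\theta(z)=(z^r-\theta^{r-1}z)_+$ is a potential and is $r$-Lipschitz on $[0,1]$. For $\lambda\in\mathcal S$,
\[
\frac{\Delta(1-\lambda)}{\lambda}\psi_{\lb\theta}(\lambda z)
=\Delta(1-\lambda)\lambda^{r-1}\,\psi_{\lb\theta/\lambda}(z)\le\psi_\theta(z),
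\]
because $\lambda\le\lb$. Hence $\cT\psi_{\lb\theta}\le\psi_\theta$. Considering $z<\theta$ and $z\ge\theta$ separately also gives
\[
\psi_{\lb\theta}(z)-\psi_\theta(z)\ge\beta\theta^{r-1}(z-\theta)_+ .
\]
Put $V[t]=\mu(\psi_{\lb\theta}(\bx[t]))$ and $E[t]=\mu((\bx[t]-\theta\one)_+)$. By~\eqref{eq:step},
\[
V[t+1]\le V[t]-\beta\theta^{r-1}E[t]+r\sigma .
\]
Since $V[0]=0$ and $V\ge0$, summation gives
\begin{equation}\label{eq:flux}
\frac1t\sum_{\tau<t}E[\tau]\le\frac r\beta\,\sigma\theta^{1-r}.
\end{equation}
Now $\mu(\bx[\tau])\le\theta+E[\tau]$, so the choice $\theta=\sigma^{1/r}$ proves the first claim.

For period $p$, the left side of~\eqref{eq:flux} converges to the mean of $\mu((\by-\theta\one)_+)$ over the $p$ phases of the limiting orbit. Each of these nonnegative terms is at most $p$ times their mean. Hence $\mu(\by)\le\theta+(r/\beta)p\sigma\theta^{1-r}$ for every $\by\in\omega$. Take $\theta=(p\sigma)^{1/r}$.
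\end{proof}

Ladders attain these bounds. A single ladder gives the time average. The peak requires several ladders that start at different times and finish together.

\begin{thm}\label{thm:mean}
Fix $\Delta>0$. For all sufficiently small $\sigma$, and uniformly in $2\le p\le\infty$,
\[
M_p(\sigma)\asymp
\begin{cases}
\sigma, & \Delta<1,\\
\sigma L/\ln L, & \Delta=1,\\
\bigl(\sigma\min\{p,\sqrt L\}\bigr)^{1/q}, & \Delta>1,
\end{cases}
\qquad\quad
\bar M(\sigma)\asymp M_2(\sigma).
\]
The lower bounds are attained with one agent of innate opinion $1$ and all others of innate opinion $0$.
\end{thm}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:peak} and~\ref{lem:avg}. We prove the lower bounds.

\medskip\noindent\emph{Case 1: $\Delta<1$.} Use any static network with $n=\lceil1/\sigma\rceil$, together with~\eqref{eq:static}.

\medskip\noindent\emph{Case 2: $\Delta=1$.} Take one ladder with the alternating schedule and
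\[
m=\lfloor L/\ln L\rfloor,\qquad g=(2/\sigma)^{1/m}.
\]
For small $\sigma$ we have $g\ge L\ge\max\{m,2\}$. By~\eqref{eq:size}, $1/\sigma\le n\le5/\sigma$. In particular, $\mu(\bs)=1/n\le\sigma$. By Lemma~\ref{lem:ladder}, at one of any two consecutive large times the total opinion of $S_\ell$ is at least
\[
\frac{g^\ell}{2}\cdot\frac{\kappa(2)}{(1+g)^\ell}\ge\frac{\kappa(2)}{2}\Bigl(1+\frac1g\Bigr)^{-m}\ge\frac{\kappa(2)}{2e}.
\]
Summing over the $m$ levels shows that the limiting time average of $\mu(\bx[t])$ is $\Omega(m/n)=\Omega(\sigma L/\ln L)$. At least one point of the limiting orbit has an average this large.

\medskip\noindent\emph{Case 3: $\Delta>1$.} Put
\[
g_*=\frac{\Delta}{q-1}=\Bigl(\frac q{q-1}\Bigr)^q>1,\qquad u_*=\ln g_*,\qquad h(u)=\ln(1+e^u/\Delta).
\]
Direct calculation gives $h(u_*)=u_*/q$, $h'(u_*)=1/q$, and $h''\le1/4$. Therefore
\begin{equation}\label{eq:taylor}
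h(u)\le u/q+(u-u_*)^2/8\qquad(u\in\mathbb R).
\end{equation}

Fix an integer $R$ with $1\le R\le\sqrt L$. Set $N=2/(R\sigma)$ and $m=\lfloor(\ln N)/u_*\rfloor$. Take $R$ ladders with a common source. For $k=0,\dots,R-1$, ladder $k$ has length $m_k=m-k$ and ratio $g_k=N^{1/m_k}$. For small $\sigma$, uniformly in $R$ and $k$,
\[
m_k\ge\frac{L}{4u_*}\ge1,\qquad 0\le\ln N-m_ku_*\le Ru_*\le u_*\sqrt L .
\]
In particular $g_k\ge g_*$. Each last level has $\lfloor N\rfloor$ agents, so~\eqref{eq:size} gives
\[
\frac1\sigma\le R\lfloor N\rfloor\le n\le1+\frac{g_*}{g_*-1}\cdot\frac2\sigma .
\]
Thus $\mu(\bs)\le\sigma$, and the last levels together contain a fraction $\Omega(1)$ of the agents.

Let $p'=\max\{2,R\}$. Activate link $\ell$ of ladder $k$ when $t\equiv k+\ell\pmod{p'}$. Consecutive links of a ladder are never active together, and neither are the first links of different ladders. The schedule is therefore separated and has period $p'$.

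In ladder $k$, the links are activated in order starting at each time $t\equiv k+1$. The last level is then reached at time $t+m_k\equiv m+1\pmod{p'}$, a residue that does not depend on $k$. By~\eqref{eq:taylor},
\[
m_k\,h(\ln g_k)\le\frac{\ln N}{q}+\frac{(\ln N-m_ku_*)^2}{8m_k}\le\frac{\ln N}{q}+\frac{u_*^3}{2}.
\]
Since $\Delta/(\Delta+g_k)=e^{-h(\ln g_k)}$, Lemma~\ref{lem:ladder} shows that at every large time $t\equiv m+1\pmod{p'}$, every agent in every last level has opinion at least
\[
\kappa(g_*)\,e^{-u_*^3/2}\,N^{-1/q}=\Omega\bigl((R\sigma)^{1/q}\bigr).
\]
Some $\by\in\omega$ therefore has $\mu(\by)=\Omega((R\sigma)^{1/q})$.

The choice $R=\min\{p,\lfloor\sqrt L\rfloor\}$ has $p'\le p$ and proves the bound on $M_p$. The choice $R=1$ has $p'=2$ and gives a time average of $\Omega(\sigma^{1/q})$.
\end{proof}

\begin{rem}
For $\Delta>1$, the exponent drops from $1$ to $1/q$ as soon as period two is allowed. Longer periods can improve the time average only by a constant factor. They raise the peak until $p$ is of order $\sqrt L$, and beyond that even aperiodic schedules gain only a constant factor. The upper bounds use only the symmetry and the degree bound of each layer, so they remain valid if the trust strengths also vary in time.
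\end{rem}

\section{Containment in $\ell_r$ Norms and Polarization}\label{sec:norm}
We now identify the norms in which the second guarantee of~\eqref{eq:static} survives switching, up to a constant.

\begin{thm}\label{thm:norm}
Let $1\le r<\infty$. If $\Delta<\Delta_r$, then for every $\Delta$-network, every $\by\in\omega$, and every $z\in\mathbb R$,
\[
\|\by-z\one\|_r\le\frac{\|\bs-z\one\|_r}{1-(\Delta/\Delta_r)^{1/r}} .
\]
If $\Delta\ge\Delta_r$, then $\max_{\by\in\omega}\|\by\|_r/\|\bs\|_r$ is unbounded over $\Delta$-networks of period two.
\end{thm}

\begin{proof}
For $\phi(u)=u^r$, equation~\eqref{eq:max} gives $\cT\phi\le(\Delta/\Delta_r)\phi$. Together with~\eqref{eq:layer} and $|P\bx|\le P|\bx|$, this shows that $\|P[t]\|_r\le(\Delta/\Delta_r)^{1/r}$. Since $P[t]\one=\Lambda[t]\one$,
\[
\bx[t+1]-z\one=P[t](\bx[t]-z\one)+(I-\Lambda[t])(\bs-z\one).
\]
Taking norms and summing a geometric series proves the first claim.

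For the second claim it suffices to treat $\Delta=\Delta_r$, because a $\Delta_r$-network is a $\Delta$-network for every larger $\Delta$. The case $r=1$ follows from Theorem~\ref{thm:mean}. For $r>1$, take a ladder of length $m$ and ratio $g=\Delta_r/(r-1)$ with the alternating schedule. Then $g>1$ and $\Delta/(\Delta+g)=g^{-1/r}$. By Lemma~\ref{lem:ladder} and~\eqref{eq:size}, for all large $t$,
\[
\|\bx[t]\|_r^r+\|\bx[t+1]\|_r^r\ge\sum_{\ell=1}^mN_\ell\,\kappa(g)^rg^{-\ell}\ge\frac{m\,\kappa(g)^r}{2}.
\]
Some $\by\in\omega$ thus has $\|\by\|_r^r\ge m\kappa(g)^r/4$, whereas $\|\bs\|_r=1$. Let $m\to\infty$.
\end{proof}

The \emph{polarization} of $\by$ is $\mathcal P(\by)=\sum_i(y_i-\mu(\by))^2$, as in~\cite{MMT}. By~\eqref{eq:static}, a static $\Delta$-network never has equilibrium polarization above $\mathcal P(\bs)$.

\begin{cor}\label{cor:pol}
If $\Delta<4$, that is, $\lb<4/5$, then every $\Delta$-network satisfies
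\[
\mathcal P(\by)\le(1-\sqrt\Delta/2)^{-2}\,\mathcal P(\bs)\qquad(\by\in\omega).
\]
If $\Delta\ge4$, then $\max_{\by\in\omega}\mathcal P(\by)/\mathcal P(\bs)$ is unbounded over $\Delta$-networks of period two.
\end{cor}

\begin{proof}
We have $\mathcal P(\by)=\min_z\|\by-z\one\|_2^2$. The first claim is therefore Theorem~\ref{thm:norm} with $r=2$ and $z=\mu(\bs)$.

For the second claim, use the ladder from that proof with $r=2$ and $\Delta=4$. It has $0<\mathcal P(\bs)<1$ and a point $\by\in\omega$ with $\|\by\|_2^2=\Omega(m)$. Lemma~\ref{lem:avg} with $\sigma=1/n$ and $p=r=2$ gives $n\mu(\by)^2=O(1)$. Hence $\mathcal P(\by)=\|\by\|_2^2-n\mu(\by)^2\to\infty$ as $m\to\infty$.
\end{proof}

\section{Robustness of Amplification}\label{sec:robust}
Ladders use many weak ties and switch at every step. We now determine the effect of removing each of these features.

\subsection{Unweighted Networks}
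If all ties have unit strength, each agent has at most $\Delta$ contacts at a time. The amplification remains polynomial, with an exponent determined by the integer degrees.

\begin{thm}\label{thm:unit}
Let $\Delta\ge3$ be an integer, and restrict the networks to $c_{ij}\in\{0,1\}$. For all sufficiently small $\sigma$, the restricted worst-case averages satisfy
\[
\bar M(\sigma)\asymp M_2(\sigma)\asymp\sigma^{1/\tilde q},\qquad
\tilde q:=\max_{d\in\{1,\dots,\Delta\}}\frac{\ln(\Delta/d)}{\ln(1+1/d)}>1 .
\]
\end{thm}

\begin{proof}
The choice $d=1$ shows that $\tilde q\ge\log_2\Delta>1$. Take $\mathcal S=\{d/(d+1):d=1,\dots,\Delta\}$. For $\lambda=d/(d+1)$,
\[
\Delta(1-\lambda)\lambda^{\tilde q-1}=(\Delta/d)\lambda^{\tilde q}\le1 .
\]
Lemma~\ref{lem:avg} with $r=\tilde q$ gives the upper bounds.

For the lower bounds, let $d$ attain the maximum. Then $d<\Delta$ and $g:=\Delta/d=(1+1/d)^{\tilde q}$. Use levels of sizes $N_0=1$, $N_1=\Delta$, and $N_{\ell+1}=\lfloor gN_\ell\rfloor$ for $\ell\ge1$. These sizes are nondecreasing, and
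\[
N_{\ell+1}-\frac1{g-1}\ge g\Bigl(N_\ell-\frac1{g-1}\Bigr),\qquad \frac1{g-1}=\frac d{\Delta-d}\le\Delta-1 .
\]
It follows that $g^{\ell-1}\le N_\ell\le\Delta g^{\ell-1}$ for $\ell\ge1$.

Link $1$ is a star centered at the source. For $\ell\ge1$, number each level from zero, and let link $\ell+1$ join agent $j$ of $S_{\ell+1}$ to agents $jd,\dots,jd+d-1$ of $S_\ell$, with indices taken modulo $N_\ell$. These $d$ agents are distinct because $d\le N_\ell$. Each agent of $S_\ell$ receives at most $\lceil dN_{\ell+1}/N_\ell\rceil\le\Delta$ edges.

Under the alternating schedule, link $1$ multiplies the opinion passed along by $1/2$, and each later link multiplies it by $d/(d+1)=g^{-1/\tilde q}$. Let $m$ be the least integer with $g^{m-1}\ge1/\sigma$, and stop at level $m$. Then $1/\sigma\le n=O(1/\sigma)$, and $S_m$ contains a fraction $\Omega(1)$ of the agents. At every second large time, all its agents have opinion at least
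\[
\frac{g^{-(m-1)/\tilde q}}{2(1+\Delta)}=\Omega(\sigma^{1/\tilde q}).
\]
This proves both lower bounds.
\end{proof}

For $\Delta=4$ we have $\tilde q=q=2$. Example~\ref{ex:tree} therefore has the largest possible order of time-averaged amplification, even among weighted networks.

\subsection{Slowly Switching Networks}
A schedule has \emph{dwell time} $T$ if time splits into consecutive intervals, each of length at least $T$, on which the layer is constant. The sufficiency proof below follows the usual dwell-time argument~\cite{Lib}. The resulting condition is also necessary.

\begin{thm}\label{thm:dwell}
Fix $\Delta>0$ and an integer $T\ge1$. The ratio $\max_{\by\in\omega}\mu(\by)/\mu(\bs)$ is bounded over all $\Delta$-networks with dwell time $T$ and all $\bs\ne\mathbf0$ if and only if
\[
\lb^{\,T}+\lb<1,\qquad\text{that is,}\qquad T>\frac{\ln(1+\Delta)}{\ln(1+1/\Delta)} .
\]
If this condition fails, the ratio is unbounded already for two layers that alternate every $T$ steps.
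\end{thm}

\begin{proof}
Put $\rho=(1+\Delta)\lb^{\,T}=\Delta\lb^{\,T-1}$. Since $1-\lb=1/(1+\Delta)$, the condition says that $\rho<1$.

\medskip\noindent\emph{Case 1: $\rho<1$.} For a fixed layer and $k\ge1$, the matrix $(I+D)P^k=C((I+D)^{-1}C)^{k-1}$ is symmetric. Hence
\[
\sum_i(P^k)_{ij}=(1+d_j)\sum_i\frac{(P^k)_{ji}}{1+d_i}\le(1+\Delta)\lb^{\,k}.
\]
Let $\eta=\rho^{1/T}=(1+\Delta)^{1/T}\lb<1$. Then $\|P^k\|_1\le\eta^k$ for $k\ge T$, and $\|P^k\|_1\le(1+\Delta)\eta^k$ for all $k$. Any time interval consists of complete dwell intervals and at most two partial ones. Therefore $\|\Phi(t,\tau)\|_1\le(1+\Delta)^2\eta^{t-\tau}$, and~\eqref{eq:sol} gives
\[
\mu(\bx[t])\le\frac{(1+\Delta)^2}{1-\eta}\,\mu(\bs).
\]

\medskip\noindent\emph{Case 2: $\rho\ge1$.} Fix an even integer $m\ge2$ and an integer $g\ge2$. Take a ladder of length $mT$ and ratio $g$, but give link $\ell$ the strength $\Delta'/g^\ell$, where $\Delta'=\Delta g/(g+1)$. An agent on two active links then has degree $\Delta'+\Delta'/g=\Delta$, so every schedule defines a $\Delta$-network.

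Group the links into $m$ consecutive blocks of $T$ links. Activate the odd-numbered blocks when $t\bmod2T\in[0,T)$, and the even-numbered blocks otherwise. Let $X_\ell[t]$ be the total opinion of $S_\ell$. While link $\ell$ is active, the agents of $S_\ell$ have degree $\Delta$ if $T\nmid\ell$, and degree $\Delta/(g+1)$ if $T\mid\ell$. Denoting this degree by $d$, equation~\eqref{eq:dyn} gives
\[
X_\ell[t+1]\ge\frac{\Delta'}{1+d}\,X_{\ell-1}[t].
\]
Starting from any positive multiple of $2T$, links $1,2,\dots$ are active at successive times. The product of the above factors over one block is
\[
\rho_g=\Bigl(\frac g{g+1}\Bigr)^T\frac{\Delta\lb^{\,T-1}}{1+\Delta/(g+1)}\longrightarrow\rho\qquad(g\to\infty).
\]
Choose $g$ so that $\rho_g^{\,b}\ge1/2$ for $1\le b\le m$. The source always has opinion at least $1/(1+\Delta)$ after time zero. Hence, at every large time $t$ divisible by $2T$, we have $X_{bT}[t]\ge1/(2(1+\Delta))$ for $b=2,4,\dots,m$. The total opinion is then at least $m/(4(1+\Delta))$, whereas $\sum_is_i=1$. Since $m$ is arbitrary, the ratio is unbounded.
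\end{proof}

\section{Conclusion}\label{sec:conclusion}
For reciprocal trust networks, the containment theorem of~\cite{AA} can be strengthened, and the ladder constructions show where the strengthening stops:
\begin{enumerate}
\item The amplification of the average is bounded for $\lb<1/2$, nearly logarithmic in $1/\sigma$ for $\lb=1/2$, and polynomial for $\lb>1/2$.
\item In the polynomial regime, period two already attains the worst time average up to a constant. The worst peak grows as $p^{1/q}$ until $p$ reaches order $\sqrt{\ln(1/\sigma)}$.
\item Containment holds in $\ell_r$, up to a constant, exactly when $\Delta<\Delta_r$. In particular, the growth of polarization is bounded exactly when $\lb<4/5$.
\item Dwell time $T$ bounds the amplification of the average exactly when $\lb^T+\lb<1$.
\end{enumerate}

These are worst-case results for the synchronous update~\eqref{eq:dyn}, and we have not optimized the constants. We leave open the sharp exponent for dwell times $T\ge2$ below the threshold, the effect of a mandatory self-weight, and the worst case for a prescribed trust graph.

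\end{document}
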